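\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\APX}{\operatorname{APX}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\MYS}{\operatorname{MYS}}

\title{A Short Proof of the Revenue Guarantee\\ for Diffusion Auctions with Uniform Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion auction rewards buyers for bringing their neighbours into a sale, and a reserve price helps the seller profit from the larger market. Huang, Hao, Fan, Guo and Li combined the two in a truthful mechanism called \texttt{APX-R}. Suppose that valuations are i.i.d.\ uniform on $[0,\bar v]$, that the seller has $\rho$ neighbours, and that she knows in advance that every sub-market of the network has at least $k$ buyers ($k=1$ is always valid). Their main theorem says that the reserve price $\bar v(k+1)^{-1/k}$ then earns at least a fraction $1-\frac{1}{\rho k-k+1}\ge 1-\frac1\rho$ of Myerson's optimal revenue from all buyers in the network. This work proves the theorem in a few lines, by dividing the valuations by the highest one and applying Bernoulli's inequality. The proof needs no formula for the mechanism's expected revenue, no optimization over networks and no limit. Under the same assumptions it gives a larger constant, which we show is the exact worst-case ratio of the mechanism. For $k=1$ this ratio is $1-(1-2^{-\rho})/\rho$.
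\end{abstract}

\section{Introduction}

A seller can raise her revenue by choosing a better reserve price or by finding more bidders, and \citet{BK96} showed how much the second option is worth. In a social network, most potential bidders can be reached only through their own competitors. The seller must pay for these invitations, so it is natural to ask how close she can come to the revenue she would earn if she knew everyone.

\citet{H25} answered this question for i.i.d.\ uniform valuations. Their mechanism \texttt{APX-R} splits the buyers into sub-markets, each reachable only through one buyer. If the seller has $\rho$ neighbours and $k$ is a known lower bound on the sub-market sizes, an explicit reserve price $\gamma$ satisfies
\begin{equation}\label{eq:source}
\APX(\gamma)\ \ge\ \Big(1-\frac{1}{\rho k-k+1}\Big)\OPT(N).
\end{equation}
Here $\APX(\gamma)$ is the expected revenue of the mechanism, and $\OPT(N)$ is that of the optimal auction among all buyers. This is their Theorem~7. We give a short proof of it, under the same assumptions and for networks of every size and shape. The mechanism, the reserve price and inequality~\eqref{eq:source} are due to Huang et al. Our contribution is the proof and the sharp constant that comes out of it.

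\subsection{Reserve Price in Auctions}

For i.i.d.\ regular valuations, a second-price auction with a suitable reserve is optimal \citep{M81,RS81}. If the bidders act in groups, the price is set by the best bid outside the winning group. \citet{GM87} studied reserve prices against bidding rings, and \citet{WP03} studied them after mergers. The revenue of \texttt{APX-R} has this same form. For buyers grouped arbitrarily under intermediaries, \citet{A21} compared the revenue of posted prices with the optimal welfare.

We borrow two standard tools. First, given the maximum of independent uniform variables, the other variables are independent and uniform below it; see, e.g., \citet{DN03}. Second, a second-price auction can be viewed as posting to each bidder a price set by the others, as in the analysis of lazy reserves \citep{DRY15,PPV16}.

\subsection{Diffusion Auctions}

\citet{L17} introduced the information diffusion mechanism (IDM), in which bidding truthfully and inviting all neighbours is a dominant strategy; see also \citet{L22} and the survey of \citet{GH21}. Its payments are commonly read as a chain of resales from the seller to the winner. \texttt{APX-R} is IDM with a reserve price.

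\subsection{Revenue Maximization in Diffusion Auctions}

\citet{Z23} showed that no truthful diffusion auction is optimal on all networks. They proposed a different mechanism, CWM, whose worst-case ratio for uniform valuations is $1/2$ and is approached on long paths. \citet{B23} optimized revenue within a class of referral auctions.

The closest work is \citet{H25}, which contains the only earlier proof of \eqref{eq:source} known to us. That proof computes the revenue of each sub-market by a double integral, and bounds part of the result through its monotonicity in two variables. It then solves an extremal problem over the number and sizes of the sub-markets. Finally, it lets the number $n$ of buyers tend to infinity and appeals to the monotonicity of the resulting bound in $n$.

\subsection{Our Method}

Normalize the valuations to $[0,1]$ and let $M$ be the highest one. Wherever the highest bidder is, at least $\ell=(\rho-1)k$ buyers lie outside her sub-market. Their best valuation is $MZ$, where $Z$ is a maximum of $\ell$ uniform variables and is independent of $M$. Every sale therefore brings at least $M\max\{Z,\gamma\}$, and the expectation of this bound is a product of two factors. One factor is the approximation ratio. Bernoulli's inequality shows that the other is at least $\OPT(N)$. Table~\ref{tab} compares the two proofs.

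\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{Huang et al.} & \textbf{This paper}\\
\midrule
Exact expected revenue of \texttt{APX-R} & double integral & not needed\\
Effect of the reserve & derivatives in two variables & Bernoulli's inequality\\
Network structure & extremal problem & count $\ell$ buyers\\
Dependence on $n$ & limit and monotonicity & none in the ratio\\
Ratio obtained & $1-\frac{1}{\ell+1}$ & $1-\frac{1-\gamma^{\ell+1}}{\ell+1}$ (tight)\\
\bottomrule
\end{tabular}
\caption{Proof comparison for valuations i.i.d.\ uniform on $[0,1]$.}\label{tab}
\end{table}

The main result is Theorem~\ref{thm:main}. Its proof uses only the four short facts \eqref{eq:opt}--\eqref{eq:bern} below. To keep the paper self-contained, we also reprove two companion results of Huang et al.: the mechanism is truthful, and for uniform valuations it earns at least as much as Myerson's auction among the seller's neighbours.

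\section{Problem Formulation}

A seller $s$ with one item and a set $N$ of $n\ge1$ buyers form a connected network. Let $e_i$ be the set of buyers adjacent to agent $i$, and let $\rho=|e_s|$. Except in Section~\ref{sec:other}, the valuations $v_i$ are i.i.d.\ uniform on $[0,\bar v]$. All prices and revenues scale with $\bar v$, so we take $\bar v=1$. We write $M=\max_i v_i$, which has density $nt^{n-1}$ on $[0,1]$. The largest or second largest element of a list is taken to be $0$ if the list is too short.

Buyer $i$ chooses a bid $b_i$ and a set $e_i'\subseteq e_i$ of neighbours to invite. The \emph{diffusion graph} has arcs from $s$ to $e_s$ and from each $i$ to $e_i'$. A buyer \emph{participates} if she can be reached from $s$ in this graph.

A mechanism gives the item to at most one participant and charges the participants payments, which may be negative. A buyer's utility is her value for what she receives, less her payment. The seller's revenue is the sum of the payments.

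\begin{definition}
A mechanism is \emph{individually rational} (IR) if bidding $v_i$ never gives buyer $i$ negative utility. It is \emph{dominant-strategy incentive-compatible} (DSIC) if the action $(v_i,e_i)$ maximizes her utility for all actions of the others. It is \emph{weakly budget balanced} (WBB) if its revenue is never negative.
\end{definition}

Expected revenues are always taken under the truthful actions $(v_i,e_i)$, so all $n$ buyers participate.

\section{Theoretical Benchmark}

Both benchmarks come from the theorem of \citet{M81}. Let the valuations be i.i.d.\ on $[0,\bar v]$ with distribution $F$, positive continuous density $f$ and increasing virtual value $\psi(v)=v-(1-F(v))/f(v)$. Then the second-price auction with reserve $\psi^{-1}(0)$ maximizes expected revenue among truthful IR auctions, and it earns $\E\max\{\psi(M),0\}$. For the uniform distribution, $\psi(v)=2v-1$.

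\subsection{Upper-Bound}

A seller who could address all of $N$ directly would earn
\begin{equation}\label{eq:opt}
\OPT(N)=\int_{1/2}^1(2t-1)\,nt^{n-1}\,dt=\frac{n-1+2^{-n}}{n+1}.
\end{equation}

\subsection{Lower-Bound}

A seller who ignores the network does best with a second-price auction among $e_s$ with reserve $1/2$. We denote its expected revenue by $\MYS(e_s)$.

\section{Approximation Mechanism}

This section recalls \texttt{APX-R} and proves its basic properties.

\subsection{Data Structure}

Buyer $i$ is \emph{critical} for a participant $j$ if every path from $s$ to $j$ in the diffusion graph contains $i$. Let $d_i$ be the set of participants for whom $i$ is critical, including $i$ herself. There is a tree on $s$ and the participants, rooted at $s$, in which $d_i$ is the sub-tree rooted at $i$. This is the classical dominator tree \citep{LT79}, which Huang et al.\ call the \emph{partial ordering tree} (POT).

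\begin{definition}
The \emph{sub-markets} $T_1,\dots,T_m$ are the sets $d_i$ for the children $i$ of $s$ in the POT, when all buyers invite all their neighbours. They partition $N$, and we write $k_x=|T_x|$.
\end{definition}

Throughout, $k$ is an integer, fixed before the auction, with $1\le k\le\min_x k_x$. It is written $\underline{k}$ by Huang et al. A neighbour of the seller has no critical buyer but herself, so she is a child of $s$. Hence the $\rho$ neighbours lie in different sub-markets, and
\begin{equation}\label{eq:count}
|N\setminus T_x|\ \ge\ \ell:=(\rho-1)k\qquad\text{for every }x.
\end{equation}

\subsection{Mechanism \texttt{APX-R}}

Fix a reserve price $r\in[0,1]$. For a participant $i$, let $P_i$ be the larger of $r$ and the highest bid of a participant outside $d_i$.
\begin{enumerate}
\item Let $h$ be a participant with the highest bid. If $b_h<r$, there is no sale and nobody pays.
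\item Otherwise, let $s,z_1,\dots,z_q=h$ be the path to $h$ in the POT. Let $w$ be the least $j<q$ with $b_{z_j}\ge P_{z_{j+1}}$, or $w=q$ if there is none. The item goes to $z_w$.
\item The winner pays $P_{z_w}$. Each $z_j$ with $j<w$ pays $P_{z_j}-P_{z_{j+1}}$. All others pay nothing.
\end{enumerate}
This is Algorithm~1 of \citet{H25}: the test in step~2 holds exactly when $z_j$ meets the reserve and has the highest bid outside $d_{z_{j+1}}$.

\subsection{Basic Properties}

\begin{proposition}[Revenue]
\texttt{APX-R} is WBB. Let $Y_x$ be the highest valuation outside $T_x$. Under truthful actions, if $h\in T_x$, the revenue is
\begin{equation}\label{eq:rev}
\max\{Y_x,r\}\cdot\one[M\ge r].
\end{equation}
\end{proposition}
\begin{proof}
In a sale the payments telescope to $P_{z_1}\ge0$. Under truthful actions, $d_{z_1}=T_x$.
\end{proof}

We write $\APX(r)$ for the expected revenue. The next proposition justifies evaluating it at truthful actions, and has no other role in the revenue bounds.

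\begin{proposition}[Truthfulness]
For every reserve price fixed in advance, \texttt{APX-R} is IR and DSIC.
\end{proposition}
\begin{proof}
Fix the actions of everyone except $i$. A simple path from $s$ to $i$ uses no arc leaving $i$, so her action affects neither her participation nor her ancestors in the POT. Assume that she participates. Let $z$ be $i$ or a buyer above her in the POT. The participants outside $d_z$ are those reached by paths that avoid $z$, and such paths avoid $i$. So this set, and hence $P_z$, does not depend on her action. If a buyer above $i$ passes the test of step~2 along the path to $i$, then $i$ gets utility $0$ whatever she does. Assume that none passes.

For each child $c$ of $i$, take the highest bid in $d_c$. Let $S$ be the second largest of these numbers, and let $Q=\max\{P_i,S\}$, which does not depend on $b_i$.

Case 1: there is no sale, or $h\notin d_i$. All bids are at most $P_i$, so $b_i\le Q=P_i$. Her utility is $0=Q-P_i$.

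Case 2: there is a sale and $h=i$. Then $b_i\ge Q$, and her utility is $v_i-P_i$.

Case 3: there is a sale and $h\in d_c$ for a child $c$ of $i$. Then $P_c=\max\{b_i,Q\}$. Her utility is $v_i-P_i$ if $b_i\ge Q$, and $Q-P_i$ otherwise.

So the bid $v_i$ yields $\max\{v_i,Q\}-P_i\ge0$, and no bid yields more. It remains to show that withholding invitations cannot increase $S$. Withholding adds no buyer to $d_i$. Two remaining buyers who were in the same child's sub-tree $d_c$ are still in the sub-tree of a single child, since $c$ stays critical for both and stays below $i$. Thus the children's sub-trees only lose members or merge, and neither change increases $S$.
\end{proof}

\section{Near-Optimal Reserve Price}

The reserve price of Huang et al.\ is
\[
\gamma=(k+1)^{-1/k}.
\]
We need only the following facts about it.

\begin{lemma}[Size of the Reserve]
We have
\begin{equation}\label{eq:bern}
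\tfrac12\le\gamma<1\qquad\text{and}\qquad (j+1)\gamma^j\le1\quad\text{for all }j\ge k.
\end{equation}
\end{lemma}
\begin{proof}
Bernoulli's inequality gives $\gamma^{-k}=1+k\le 2^k$ and $\gamma^{-j}=(1+k)^{j/k}\ge1+j$.
\end{proof}

The next lemma is used for the comparison with $\MYS(e_s)$. The main theorem does not depend on it.

\begin{lemma}[Revenue Monotonicity]\label{lem:mono}
For uniform valuations, $\APX(r)$ is nondecreasing on $[0,\gamma]$.
\end{lemma}
\begin{proof}
Ties have probability zero. By \eqref{eq:rev}, sub-market $T_x$ therefore pays the price $\max\{Y_x,r\}$ exactly when one of its valuations reaches that price. Since $Y_x$ is independent of these valuations,
\[
\APX(r)=\sum_{x=1}^m\E\,R_x(\max\{Y_x,r\}),\qquad R_x(p)=p\,(1-p^{k_x}).
\]
By \eqref{eq:bern}, $R_x'(p)=1-(k_x+1)p^{k_x}\ge0$ on $[0,\gamma]$. Raising $r$ within $[0,\gamma]$ either leaves a price unchanged or raises it within $[0,\gamma]$.
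\end{proof}

\section{Approximation Guarantees}

\subsection{Comparison with Myerson's Revenue}

\begin{theorem}
For i.i.d.\ uniform valuations and $1\le k\le\min_xk_x$,
\[
\MYS(e_s)\le\APX(\tfrac12)\le\APX(\gamma).
\]
The first inequality is strict if $n>\rho$.
\end{theorem}
\begin{proof}
A sub-market contains at most one neighbour of the seller, so every $Y_x$ is at least the second highest valuation in $e_s$. By \eqref{eq:rev}, whenever Myerson's auction among $e_s$ sells, \texttt{APX-R} with reserve $\frac12$ sells and earns at least as much. If $n>\rho$, then with positive probability only \texttt{APX-R} sells. The second inequality follows from Lemma~\ref{lem:mono} and $\frac12\le\gamma$.
\end{proof}

\subsection{Comparison with the Maximum Possible Revenue}

\begin{theorem}[Approximation Ratio]\label{thm:main}
Let the valuations be i.i.d.\ uniform on $[0,1]$. Consider any network in which the seller has $\rho$ neighbours and every sub-market has at least $k$ buyers. With $\gamma=(k+1)^{-1/k}$ and $\ell=(\rho-1)k$,
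\[
\frac{\APX(\gamma)}{\OPT(N)}\ \ge\ 1-\frac{1-\gamma^{\ell+1}}{\ell+1}\ >\ 1-\frac1{\rho k-k+1}\ \ge\ 1-\frac1\rho .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:count}, we can fix for each buyer $i$ a set $A_i$ of $\ell$ buyers outside her sub-market. Let $h$ be the highest bidder and put $Z=\max_{j\in A_h}v_j/M$. Given $h$ and $M$, the other valuations are independent and uniform on $[0,M]$, because the joint density is constant. Hence $Z$ is independent of $M$, and $\Pr[Z\le z]=z^\ell$ for $0<z\le1$.

When $M\ge\gamma$, the revenue \eqref{eq:rev} is at least $\max\{MZ,\gamma\}\ge M\max\{Z,\gamma\}$. Therefore
\begin{equation}\label{eq:prod}
\APX(\gamma)\ \ge\ \E\max\{Z,\gamma\}\cdot\E\big[M\,\one[M\ge\gamma]\big]
=\Big(1-\int_\gamma^1z^\ell\,dz\Big)\cdot\frac{n-n\gamma^{n+1}}{n+1}.
\end{equation}
The first factor is the claimed ratio. The second is at least $\OPT(N)=\frac{n-1+2^{-n}}{n+1}$, since \eqref{eq:bern} with $j=n$ gives
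\[
n\gamma^{n+1}+2^{-n}\le(n+1)\gamma^n\le1 .
\]
The other two inequalities hold because $\gamma>0$ and $\ell+1=\rho k-k+1\ge\rho$.
\end{proof}

This proves \eqref{eq:source}. The argument loses nothing in the worst case. To see this, we use the sub-market sizes from Appendix~B of \citet{H25}. For $\rho=1$ the network is the path used by \citet{Z23}.

\begin{proposition}[Tightness]\label{prop:tight}
For all $\rho,k\ge1$, the infimum of $\APX(\gamma)/\OPT(N)$ over the networks in Theorem~\ref{thm:main} equals $1-\frac{1-\gamma^{\ell+1}}{\ell+1}$.
\end{proposition}
\begin{proof}
Attach $\rho$ disjoint paths to the seller: $\rho-1$ short ones with $k$ buyers each, and a long one with $n-\ell\ge k$ buyers. Let $Y$ be the highest of the $\ell$ valuations on the short paths. The revenue is at most $\max\{Y,\gamma\}$ unless $h$ is on a short path. That event has probability $\ell/n$, and the revenue never exceeds $1$. So
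\[
\APX(\gamma)\le\E\max\{Y,\gamma\}+\frac{\ell}{n}=1-\int_\gamma^1z^\ell\,dz+\frac\ell n ,
\]
while $\OPT(N)\to1$ as $n\to\infty$.
\end{proof}

The constant in \eqref{eq:source} also holds against the optimal welfare $\E M$, which exceeds $\OPT(N)$, and for every reserve up to $\gamma$.

\begin{corollary}[Comparison with Welfare]
Under the assumptions of Theorem~\ref{thm:main}, $\APX(r)\ge\frac{\ell}{\ell+1}\,\E M$ for every $r\in[0,\gamma]$.
\end{corollary}
\begin{proof}
The derivation of \eqref{eq:prod} is valid with $0$ in place of $\gamma$, which gives the case $r=0$. Now apply Lemma~\ref{lem:mono}.
\end{proof}

\section{Other Regular Distributions}\label{sec:other}

Huang et al.\ prove \eqref{eq:source} for uniform valuations. They also define a reserve price for other regular distributions, equal to Myerson's when $k=1$, but state no ratio for it. Regularity alone is not enough for one.

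\begin{proposition}
For every $\rho\ge1$ and $\varepsilon>0$, there are a regular distribution with bounded support and a network with $|e_s|=\rho$ on which \texttt{APX-R} with Myerson's reserve earns less than $\varepsilon\OPT(N)$.
\end{proposition}
\begin{proof}
Condition the exponential distribution of mean $1$ on $[0,\bar v]$, where $\bar v>\rho/\varepsilon$. The virtual value $v-1+e^{v-\bar v}$ is increasing, its zero $r$ is below $1$, and the mean valuation is below $1$. On the network of Proposition~\ref{prop:tight} with $k=1$, the same reasoning as there gives
\[
\APX(r)\le r+\E Y+\frac{\bar v(\rho-1)}{n}\le\rho+\frac{\bar v(\rho-1)}{n}.
\]
On the other hand, $\OPT(N)$ is at least the expected second highest valuation, which tends to $\bar v$. Take $n$ large.
\end{proof}

\section{Conclusions and Discussion}

For uniform valuations, the guarantee of \texttt{APX-R} rests on one property of the network: at least $(\rho-1)k$ buyers lie outside the sub-market of the highest bidder. Measuring their valuations relative to the highest one turns this count into the exact worst-case ratio.

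Our tightness result concerns \texttt{APX-R} with the reserve $\gamma$ only. We have not determined the best ratio that an arbitrary truthful diffusion auction can guarantee for given $\rho$ and $k$.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2021)]{A21}
G.~Aggarwal, K.~Bhawalkar, G.~Guruganesh, A.~Perlroth, Maximizing revenue in the presence of intermediaries, arXiv:2111.10472 (2021).

\bibitem[Bhattacharyya et~al.(2023)]{B23}
R.~Bhattacharyya, P.~Dave, P.~Dey, S.~Nath, Optimal referral auction design, arXiv preprint (2023).

\bibitem[Bulow and Klemperer(1996)]{BK96}
J.~Bulow, P.~Klemperer, Auctions versus negotiations, American Economic Review 86 (1996) 180--194.

\bibitem[David and Nagaraja(2003)]{DN03}
H.~A. David, H.~N. Nagaraja, Order Statistics, 3rd ed., Wiley, 2003.

\bibitem[Dhangwatnotai et~al.(2015)]{DRY15}
P.~Dhangwatnotai, T.~Roughgarden, Q.~Yan, Revenue maximization with a single sample, Games and Economic Behavior 91 (2015) 318--333.

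\bibitem[Graham and Marshall(1987)]{GM87}
D.~A. Graham, R.~C. Marshall, Collusive bidder behavior at single-object second-price and English auctions, Journal of Political Economy 95 (1987) 1217--1239.

\bibitem[Guo and Hao(2021)]{GH21}
Y.~Guo, D.~Hao, Emerging methods of auction design in social networks, in: Proceedings of IJCAI, 2021, pp.~4434--4441.

\bibitem[Huang et~al.(2025)]{H25}
Y.~Huang, D.~Hao, Z.~Fan, Y.~Guo, B.~Li, Approximate revenue maximization for diffusion auctions, arXiv:2507.14470 (2025).

\bibitem[Lengauer and Tarjan(1979)]{LT79}
T.~Lengauer, R.~E. Tarjan, A fast algorithm for finding dominators in a flowgraph, ACM Transactions on Programming Languages and Systems 1 (1979) 121--141.

\bibitem[Li et~al.(2017)]{L17}
B.~Li, D.~Hao, D.~Zhao, T.~Zhou, Mechanism design in social networks, in: Proceedings of AAAI, 2017, pp.~586--592.

\bibitem[Li et~al.(2022)]{L22}
B.~Li, D.~Hao, H.~Gao, D.~Zhao, Diffusion auction design, Artificial Intelligence 303 (2022) 103631.

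\bibitem[Myerson(1981)]{M81}
R.~B. Myerson, Optimal auction design, Mathematics of Operations Research 6 (1981) 58--73.

\bibitem[Paes~Leme et~al.(2016)]{PPV16}
R.~Paes~Leme, M.~P\'al, S.~Vassilvitskii, A field guide to personalized reserve prices, arXiv:1602.07720 (2016).

\bibitem[Riley and Samuelson(1981)]{RS81}
J.~G. Riley, W.~F. Samuelson, Optimal auctions, American Economic Review 71 (1981) 381--392.

\bibitem[Waehrer and Perry(2003)]{WP03}
K.~Waehrer, M.~K. Perry, The effects of mergers in open-auction markets, RAND Journal of Economics 34 (2003) 287--304.

\bibitem[Zhang et~al.(2023)]{Z23}
Y.~Zhang, S.~Zheng, D.~Zhao, Optimal diffusion auctions, arXiv:2302.02580 (2023).

\end{thebibliography}

\end{document}
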